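# Test Set Bounds for Markov Networks from Auto-correlation Alone

Claude

*Autonomous unpublished manuscript*

Dependence in relational data is usually reported as an auto-correlation. Existing exponential bounds on the test error need more than this, such as a postulated form for conditional expectations or control of the distribution under every conditioning. We show that ordinary pairwise correlations suffice for pairwise Markov networks whose potentials are unknown and of arbitrary sign and size. The sharp results concern binary labels with individually weak correlations. If the classes are balanced and the correlation matrix is well conditioned, the test error is sub-Gaussian with its true variance, up to a factor tending to one. If only the auto-correlation $d$ across links and the maximum degree $\Delta$ are known, the exact threshold for consistency is $d\Delta=1$. Below it, the test error on $N$ datapoints has variance $O(d+1/N)$ on every graph. Above it, the variance can stay bounded away from zero however small $d$ and however large $N$ may be. On triangle-free graphs the worst-case effective sample size is $N(1-d\Delta+o(1))$. We also give an explicit bound for arbitrary finite label sets that reduces to McDiarmid's inequality under independence.

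Categories and Subject Descriptors: G.3 [**Probability and Statistics**]; I.2.6 [**Artificial Intelligence**]: Learning

Additional Key Words and Phrases: Statistical Relational Learning, Markov networks, concentration inequalities, effective sample size

## 1. INTRODUCTION

Statistical Relational Learning deals with datapoints that are linked to one another. Its standard models for collective classification include relational Markov networks [Taskar et al. 2002] and Markov logic networks [Richardson and Domingos 2006]. Under these models the test labels are dependent, so a test set of size $N$ may be worth far fewer than $N$ independent examples. [Jensen and Neville 2002] called this worth the effective sample size and traced its decline to linkage and auto-correlation.

For independent data, the inequalities of [Hoeffding 1963] and [McDiarmid 1989] relate the test error to its mean; see [Langford 2005]. Their extensions to dependent data assume one of the following:

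- exact independence of unlinked sets [Janson 2004];
- bounds on higher-order dependence [Kontorovich and Ramanan 2008; Lampert et al. 2018];
- Dobrushin's condition [Külske 2003; Dagan et al. 2019];
- spectral independence under all conditionings [Anari et al. 2020; arXiv:2612.49723].

None of these hypotheses is stated in terms of the auto-correlation that practitioners report.

[Dhurandhar and Dobra] asked for a bound that varies with auto-correlation, particularly for large connected networks with many weak dependencies. They obtained one by postulating that each conditional expected loss is a fixed mixture of its mean and the average of the earlier losses. They left open a lower bound on the effective sample size that depends on the auto-correlation.

We derive such bounds from the Markov network itself. The main observation is that a pairwise Markov network is determined by its pairwise marginals. It is therefore enough to construct one well-behaved network with the given marginals, because that network must be the true one. We construct it by switching the correlations on gradually and showing that the potentials cannot leave a controlled region.

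Several earlier ideas are close to ours. For ferromagnets in zero field, [Newman 1975] proved sub-Gaussianity with the true variance, and [Simon 1980] deduced long-range decay from nearby correlations. Both use the sign of the interactions. [Koralov 2005] constructed lattice pair potentials with prescribed small correlations at low density, and Theorem 3 is a result of that perturbative kind. [Kahn and Kayll 1997] deduced approximate independence of random matchings from their marginals. [Csikvári and Szegedy 2023] studied Gaussian fields with a prescribed common edge correlation. The formula for $\hat J$ in Theorem 1 is the mean-field approximation of [Kappen and Rodríguez 1998]. We prove it accurate under hypotheses on the first two moments only.

Sections 2 to 4 give the definitions and assumptions. Section 5 states the results, whose main proofs are in the appendix. Section 6 compares them with earlier bounds, and Section 7 shows that the thresholds are sharp. Section 8 treats the effective sample size, and Section 9 concludes.

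## 2. PRELIMINARIES

**Relational data:** The $N$ test objects are the vertices of a data graph $G$. We write $i\sim j$ when $i$ and $j$ are linked. Object $i$ has a random label $Y_i$. Everything the classifier sees, including attributes and training labels, is held fixed, and $P$ denotes the resulting law of the test labels.

**Markov networks:** A pairwise Markov network on $G$ is a law on finite label sets of the form
$$P(y)\propto\prod_i\phi_i(y_i)\prod_{i\sim j}\phi_{ij}(y_i,y_j),$$
with positive potentials. For labels in $\{-1,1\}$ it can be written
$$P(y)\propto\exp\big(\tfrac12y^TJy+h^Ty\big),$$
where $J$ is symmetric, has zero diagonal and is supported on the links. We write $C$ for the covariance matrix of $Y$, $V$ for its diagonal part with entries $V_i$, and $\Sigma=V^{-1/2}CV^{-1/2}$ for the correlation matrix. The labels are *balanced* if $EY=0$, that is, if $V=I$.

**Hold-out Error (HE) and Generalization Error (GE):** A classifier, collective or not, outputs predictions $\hat y_i$. For a loss $\ell$ with values in $[0,M]$,
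$$HE=\frac1N\sum_i\ell(\hat y_i,Y_i),\qquad GE=E[HE].$$
For binary labels,
$$HE-GE=\theta^T(Y-EY)\quad\text{for some $\theta$ with }|\theta_i|\le M/(2N).\tag{1}$$

**Effective sample size:** Let $\gamma$ be the largest number such that $\log Ee^{s(HE-GE)}\le s^2M^2/(8\gamma)$ for all real $s$, all classifiers and all losses. Then
$$P[\,|HE-GE|\ge t\,]\le2e^{-2\gamma t^2/M^2}.\tag{2}$$
Let $\gamma_v$ be the largest number such that $\operatorname{Var}(HE)\le M^2/(4\gamma_v)$ always holds. We have $\gamma\le\gamma_v$, and both equal $N$ for independent balanced labels.

**Notation:** We use $|u|$ for the Euclidean norm, $\|A\|$ for the operator norm, and $\|A\|_r$ for the largest Euclidean norm of a row of $A$. Note that $\|AB\|_r\le\|A\|_r\|B\|$. The symbol $\pi$ denotes the product of the marginal laws of the $Y_i$.

## 3. STRENGTH OF DEPENDENCE

For binary labels, the auto-correlation of a pair is $\rho_{ij}=\Sigma_{ij}$. No test label is conditioned on in this definition. The data have *strength of dependence* $d$ if $|\rho_{ij}|\le d$ on every link. If all degrees are at most $\Delta$, we put
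$$D=d\Delta .$$
These are population quantities, and $d$ bounds each link rather than an average over links. We do not treat their estimation.

For larger label sets we use odds ratios. Given a positive table $F$, let
$$\omega(F)=\frac14\max_{x,x',y,y'}\log\frac{F(x,y)F(x',y')}{F(x,y')F(x',y)} .$$
Let $P_{ij}$ be the joint table of $(Y_i,Y_j)$, and put
$$\Omega=\max_i\sum_{j\sim i}\omega(P_{ij}).$$
For balanced binary labels, $\tanh\omega(P_{ij})=|\rho_{ij}|$.

## 4. SETUP

### 4.1 Assumption 1

*The labels form a pairwise Markov network.* Nothing is assumed about the signs or sizes of the log-potentials, and they need not be shared between links.

Some such assumption is necessary. Suppose balanced labels are independent except on an event of probability $N^{-2}$, on which they are all equal. Their correlations are negligible, but the tails of $HE$ are only polynomially small.

### 4.2 Assumption 2

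*The labels are binary, $V_i\ge b>0$ for all $i$, and individual correlations are small.* The theorems specify how small, independently of $N$. The marginals may differ between objects. The condition $b\ge1/2$, used below, holds when all class probabilities lie in $[0.15,0.85]$. Theorem 3 does not need Assumption 2.

## 5. RESULTS

We first state a general result in terms of the whole correlation matrix.

**THEOREM 1.** *For every $\epsilon\in(0,1)$ there are $\delta_0>0$ and $K<\infty$ with the following property. Consider a binary pairwise Markov network, on any graph, with $V_i\ge b$ for all $i$. Suppose that for some $0<\delta\le\delta_0$,*
$$\lambda_{\min}(\Sigma)\ge\epsilon,\qquad \frac1{\lambda_{\max}(\Sigma)}\ge1-b+\epsilon,\qquad \max_i\sum_{j\ne i}\rho_{ij}^2\le\delta^2.\tag{3}$$
*Put $\hat J=V^{-1}-C^{-1}$. Then $\|J-\hat J\|\le K\delta$, and for all $\theta\in\mathbb R^N$,*
$$\log Ee^{\theta^T(Y-EY)}\le\frac{1+K\delta}2\,\theta^T(I-\hat J)^{-1}\theta.\tag{4}$$
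*Conversely, take any means with $V_i\ge b$ and any symmetric unit-diagonal $\Sigma$ satisfying (3). They are the means and correlations of a pairwise Markov network $\nu$ on the complete graph, and $KL(\nu\|\pi)\le KN\delta^2$.*

**COROLLARY 1.** *Under the hypotheses of Theorem 1:*

*(a) If the labels are balanced, then for every classifier and every $t>0$,*
$$P[\,|HE-GE|\ge t\,]\le2\exp\Big(-\frac{t^2}{2(1+K\delta)\operatorname{Var}(HE)}\Big).$$

*(b) In general,*
$$\gamma\ge\frac N{1+K\delta}\Big(1-\frac{1-1/\lambda_{\max}(\Sigma)}b\Big).$$

PROOF. In (a), $(I-\hat J)^{-1}=C$. For (b), use (1) and $\lambda_{\max}(\hat J)\le(1-1/\lambda_{\max}(\Sigma))/b$. □

When $\Sigma=I$, letting $\delta\to0$ in (b) gives Hoeffding's inequality. For balanced labels, $\lambda_{\max}(\Sigma)$ may be any fixed constant, so the total dependence can be large.

There is a simple sufficient condition for (3). Suppose that
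$$b\ge\tfrac12,\qquad\max_i\sum_{j\ne i}|\rho_{ij}|\le1-\epsilon,\qquad\max_{i\ne j}|\rho_{ij}|\le\delta^2.\tag{5}$$
Then the spectrum of $\Sigma$ lies in $[\epsilon,2-\epsilon]$, so (3) holds with $\epsilon/4$ in place of $\epsilon$. Section 7.3 shows that the constant 1 in (5) cannot be increased.

The next theorem uses only the correlations across links.

**THEOREM 2.** *For every $\epsilon\in(0,1)$ there are $d_0>0$ and $K<\infty$ with the following property. Consider a binary pairwise Markov network on $G$ with strength of dependence $0<d\le d_0$, with $V_i\ge b\ge\epsilon$, and with $D=d\Delta<1$.*

*(i) Let $\alpha=D$ if $G$ is triangle-free, and $\alpha=D/(1-D)$ otherwise. Then*
$$\gamma\ge N(1-\alpha/b-\epsilon).$$

*(ii) If $D\le1-\epsilon$ and $b\ge1/2$, then on every graph,*
$$E(HE-GE)^2\le M^2\,(Kd+1/N).$$

Triangle-free graphs include all bipartite data graphs, such as those linking papers to authors.

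PROOF OF (ii). Let $\Sigma^0$ agree with $\Sigma$ on the diagonal and on links, and vanish elsewhere. It satisfies (5) with $\delta^2=d$. By Theorem 1 there is a law $\nu$ with the same means as $P$, with correlation matrix $\Sigma^0$, and with $KL(\nu\|\pi)\le KNd$.

The laws $P$ and $\nu$ have the same vertex and link marginals, and $\log(P/\pi)$ is a sum of vertex and link terms. Hence
$$KL(P\|\pi)=E_\nu\log(P/\pi)=KL(\nu\|\pi)-KL(\nu\|P)\le KNd.$$
Under $\pi$, the variable $W=(HE-GE)/M$ is centered and sub-Gaussian with variance proxy $1/(4N)$. So $E_\pi e^{NW^2}\le\sqrt2$. The variational inequality for relative entropy gives
$$N\,E_PW^2\le KL(P\|\pi)+\log\sqrt2 .\qquad\square$$

The last theorem has explicit constants and allows any finite label sets.

**THEOREM 3.** *Suppose a pairwise Markov network has $\Omega<3-2\sqrt2$, and put*
$$a=\tfrac14\big(1+\Omega-\sqrt{1-6\Omega+\Omega^2}\big).$$
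*If changing $y_i$ alone changes $F(y)$ by at most $c_i$, then*
$$P[\,|F-EF|\ge t\,]\le2\exp\Big(-\frac{2(1-a)^2t^2}{\sum_ic_i^2}\Big).$$

At $\Omega=0$ this is McDiarmid's inequality. Here $Y_i$ may also stand for an object's attributes together with its label. The theorem then covers random attributes and losses that depend on neighboring objects.

## 6. COMPARISON OF BOUNDS

| Bound | What must be known | Deviation of $HE$ |
|---|---|---|
| Chromatic | Unlinked sets are independent | $\sqrt{\chi^*/N}$ |
| Strength of dependence | Form of all conditional expected losses | $d+N^{-1/2}$ |
| Conditional | The potentials, or all conditional laws | $N^{-1/2}$ |
| Theorems 1, 2(i), 3 | Pairwise Markov form and pairwise marginals | $N^{-1/2}$ |

Table I. Inputs and orders of magnitude on a connected graph. Here $\chi^*$ is the fractional chromatic number.

### 6.1 Chromatic bound

**Applicability:** The bound of [Janson 2004] needs exact independence. A connected Markov network typically has no independent pair of labels, so $\chi^*=N$.

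**Tightness:** The bound does not improve as correlations weaken.

### 6.2 Strength of dependence bound

**Applicability:** The postulate of [Dhurandhar and Dobra] does not follow from a small link auto-correlation. Section 7.2 gives Markov networks on which their conclusion fails when $d$ is read that way.

**Tightness:** On a connected graph the width tends to $Md$ as $N$ grows.

### 6.3 Conditional bounds

**Applicability:** Dobrushin's condition and spectral independence take a worst case over configurations, including extremely unlikely ones.

**Tightness:** Dobrushin's condition limits the absolute size of the interactions. The criterion of [Eldan et al. 2022] asks that $\lambda_{\max}(J)-\lambda_{\min}(J)<1$. Theorem 1 permits $\lambda_{\min}(J)$ to be about $1-1/\epsilon$.

### 6.4 The present bounds

**Applicability:** The numerical hypotheses involve only pairwise marginals. We have not computed $\delta_0$, $d_0$ or $K$, so only Theorem 3 is ready for numerical use.

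**Tightness:** Corollary 1(a) has the best possible variance proxy as $\delta\to0$. The thresholds are examined next.

## 7. EXTREMAL EXAMPLES

In these examples $h=0$, so the labels are balanced. The classifier is constant and the loss is 0-1, so $|HE-GE|=|\sum_iY_i|/(2N)$.

### 7.1 The factor $1-D$ is optimal

Fix $\Delta\ge3$ and $0<z<d$ with $(\Delta-1)z<1$. Take a $\Delta$-regular graph of girth $g$, and put $\tanh J_{ij}=z$ on its links.

By [Fisher 1967], $\rho_{ij}$ is at most the sum of $z^{\text{length}}$ over self-avoiding paths from $i$ to $j$. On a link this is at most $z+\sum_{l\ge g-1}\Delta(\Delta-1)^{l-1}z^l$, which is less than $d$ for large $g$.

By [Griffiths 1967], $\rho_{ij}\ge z^{\operatorname{dist}(i,j)}$. Summing over vertices at distance less than $g/2$ gives
$$\frac{\operatorname{Var}(\sum_iY_i)}N\ge\frac{1+z}{1-(\Delta-1)z}-o(1)\qquad(g\to\infty).$$
Now let $z$ increase to $\min\{d,1/(\Delta-1)\}$. The infimum of $\gamma_v/N$ over triangle-free networks is thus at most $\max\{0,\,1-D/(1+d)\}$.

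### 7.2 Consistency fails for every $D>1$

Let $s$ be large and odd, and let $r$ be the largest integer with $s+r<Ds$. For $g=1,\dots,n$, take a clique $Q_g$ of size $s$ and a set $I_g$ of size $r$. Link all of $I_g$ to all of $Q_g$. Also link each $q\in Q_{g+1}$ to one vertex $p(q)\in I_g$, using no vertex more than $\lceil s/r\rceil$ times. For large $s$, all degrees are at most $\Delta=s+r$.

Write $S_g=\sum_{q\in Q_g}y_q$, and take $P\propto\exp(-\beta^2U_1-\beta U_2)$, where
$$U_1=\sum_g\sum_{i\in I_g}(y_i+S_g)^2,\qquad U_2=\sum_{g<n}\ \sum_{q\in Q_{g+1}}y_qy_{p(q)}.$$
This is a pairwise Markov network on the graph described.

When $U_1=0$, the labels in $I_g$ share a value $\sigma_g$, and $S_g=-\sigma_g$. In that case $U_2=-\sum_{g<n}\sigma_g\sigma_{g+1}$. So as $\beta\to\infty$, the law tends to the uniform law on configurations with $U_1=0$ and all $\sigma_g$ equal.

In the limit every link has correlation $-1/s$, and $|\sum_iY_i|=n(r-1)$. Put $d=D/\Delta$, which exceeds $1/s$. For large finite $\beta$ the strength of dependence is $d$, and with probability arbitrarily close to one,
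$$|HE-GE|=\frac{r-1}{2(s+r)} .$$
This holds for every $n$. As $s\to\infty$ we have $d\to0$, while the deviation tends to $\frac12(1-1/D)$.

### 7.3 The constant in (5) is optimal

Take $n$ blocks of fixed even size $s$, with block sums $S_g$, and let
$$P\propto\exp\Big(-\beta\sum_{g<g'}(S_g-S_{g'})^2+\kappa\sum_gS_g^2\Big).$$
As $\beta\to\infty$, all block sums take a common value $2k$. This value has weight $w_k^n$, where $w_k=\binom s{s/2+k}e^{4\kappa k^2}$. For $k\ge1$,
$$\log\frac{\binom s{s/2+k}}{\binom s{s/2}}=-2\sum_{j=1}^k\operatorname{artanh}\frac{2j-1}{s+1}\le-2k^2\operatorname{artanh}\frac1{s+1}.$$
Thus $w_k/w_0\le(w_1/w_0)^{k^2}$. Choose $\kappa$ so that $(w_1/w_0)^n=n^{-2}$. For large $n$ we then have $P[k\ne0]>n^{-2}$ and $Ek^2=O(n^{-2})$.

Correlations equal $(4Ek^2-s)/(s(s-1))$ within blocks and $4Ek^2/s^2$ between blocks. Hence, for large finite $\beta$,
$$\max_{i\ne j}|\rho_{ij}|\le\frac1{s-1},\qquad\sum_{j\ne i}|\rho_{ij}|\le1+O(1/n),\qquad P[\,|HE-GE|\ge1/s\,]\ge n^{-2}.$$
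So $\gamma_v\ge N/(2+o(1))$, whereas (2) forces $\gamma=O(s^2\log N)$. The example also shows that the lower bound on $\lambda_{\min}(\Sigma)$ in (3) cannot be dropped.

## 8. BOUNDS ON EFFECTIVE SAMPLE SIZE

Take balanced labels, fix $D$, and let $d\to0$.

**Lower Bound on $\gamma$:** Theorem 2 gives three bounds.

- On triangle-free graphs, $\gamma\ge N(1-D-o(1))$.
- On all graphs with $D<1/2$, $\gamma\ge N\big(\frac{1-2D}{1-D}-o(1)\big)$.
- On all graphs with $D<1$, $\gamma_v\ge c(D)\min\{N,1/d\}$ for some $c(D)>0$.

These hold on connected graphs, where counting independent components gives only the lower bound 1.

**Upper Bound on $\gamma$:** For $D<1$, Section 7.1 gives triangle-free networks with $\gamma\le\gamma_v\le N(1-D+o(1))$, matching the first lower bound. For $D>1$, Section 7.2 gives arbitrarily large networks with
$$\gamma\le\gamma_v\le(1+o(1))(1-1/D)^{-2}.$$

Finally, under (3), inequality (4) gives $\gamma_v/(1+K\delta)\le\gamma\le\gamma_v$ for each individual balanced network. An effective sample size computed from variances can then be used in Hoeffding's inequality with almost no loss.

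## 9. CONCLUSION

In a pairwise Markov network, weak pairwise correlations control the potentials and therefore the tails of the test error. For balanced binary labels with many weak links, consistency is guaranteed when $d\Delta<1$ and can fail when $d\Delta>1$. On triangle-free graphs the worst-case effective sample size is asymptotically $N(1-d\Delta)$.

Two questions remain open. For graphs with triangles and $1/2\le d\Delta<1$, we have proved the variance bound of Theorem 2(ii), but not that $\gamma$ is proportional to $N$. For larger label sets, we have not determined the best constant in Theorem 3.

## REFERENCES

Anari, N., Liu, K., and Oveis Gharan, S. 2020. Spectral independence in high-dimensional expanders and applications to the hardcore model. In *FOCS*.

arXiv:2612.49723. Concentration on HDX: Simplified and optimized. Preprint.

Birkhoff, G. 1957. Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc. 85*.

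Boudou, A.-S., Caputo, P., Dai Pra, P., and Posta, G. 2006. Spectral gap estimates for interacting particle systems via a Bochner-type identity. *J. Funct. Anal. 232*.

Csikvári, P. and Szegedy, B. 2023. On Sidorenko's conjecture for determinants and Gaussian Markov random fields. *Random Structures Algorithms 62*.

Dagan, Y., Daskalakis, C., Dikkala, N., and Jayanti, S. 2019. Learning from weakly dependent data under Dobrushin's condition. In *COLT*.

Dhurandhar, A. and Dobra, A. Test set bounds for relational data that vary with strength of dependence. Manuscript.

Eldan, R., Koehler, F., and Zeitouni, O. 2022. A spectral condition for spectral gap: Fast mixing in high-temperature Ising models. *Probab. Theory Related Fields 182*.

Fisher, M. E. 1967. Critical temperatures of anisotropic Ising lattices. II. General upper bounds. *Phys. Rev. 162*.

Georgii, H.-O. 2011. *Gibbs Measures and Phase Transitions*, 2nd ed. De Gruyter.

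Griffiths, R. B. 1967. Correlations in Ising ferromagnets. I. *J. Math. Phys. 8*.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *JASA 58*.

Janson, S. 2004. Large deviations for sums of partly dependent random variables. *Random Structures Algorithms 24*.

Jensen, D. and Neville, J. 2002. Linkage and autocorrelation cause feature selection bias in relational learning. In *ICML*.

Kahn, J. and Kayll, P. M. 1997. On the stochastic independence properties of hard-core distributions. *Combinatorica 17*.

Kappen, H. J. and Rodríguez, F. B. 1998. Efficient learning in Boltzmann machines using linear response theory. *Neural Computation 10*.

Kontorovich, L. and Ramanan, K. 2008. Concentration inequalities for dependent random variables via the martingale method. *Ann. Probab. 36*.

Koralov, L. 2005. The existence of pair potential corresponding to specified density and pair correlation. *Lett. Math. Phys. 71*.

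Külske, C. 2003. Concentration inequalities for functions of Gibbs fields with application to diffraction and random Gibbs measures. *Comm. Math. Phys. 239*.

Lampert, C. H., Ralaivola, L., and Zimin, A. 2018. Dependency-dependent bounds for sums of dependent random variables. arXiv:1811.01404.

Langford, J. 2005. Tutorial on practical prediction theory for classification. *J. Mach. Learn. Res. 6*.

McDiarmid, C. 1989. On the method of bounded differences. In *Surveys in Combinatorics*.

Newman, C. M. 1975. Inequalities for Ising models and field theories which obey the Lee–Yang theorem. *Comm. Math. Phys. 41*.

Richardson, M. and Domingos, P. 2006. Markov logic networks. *Mach. Learn. 62*.

Simon, B. 1980. Correlation inequalities and the decay of correlations in ferromagnets. *Comm. Math. Phys. 77*.

Taskar, B., Abbeel, P., and Koller, D. 2002. Discriminative probabilistic models for relational data. In *UAI*.

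Wainwright, M. J. and Jordan, M. I. 2008. Graphical models, exponential families, and variational inference. *Found. Trends Mach. Learn. 1*.

Weitz, D. 2006. Counting independent sets up to the tree threshold. In *STOC*.

## A. PROOFS

### A.1 Three lemmas

**LEMMA 1.** *Fix a graph and finite label sets. A pairwise Markov network on the graph is determined by its vertex and link marginals. The attainable marginals form a convex set that is open in the affine space of consistent marginals. The canonical parameters depend continuously on the marginals.*

This is standard. The mean map of a minimal exponential family is a bijection onto the interior of the marginal polytope [Wainwright and Jordan 2008, Proposition 3.2 and Theorem 3.3]. Its Jacobian is a nonsingular covariance matrix, so its inverse is continuous.

We use Lemma 1 through the *continuity method*. Suppose some non-strict inequalities between continuous functions of $\tau$ hold at $\tau=0$, and hold strictly whenever they all hold. Then they hold on the whole interval of definition.

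For binary labels, put
$$H_i=h_i+\sum_jJ_{ij}Y_j,\qquad v_i=\operatorname{sech}^2H_i,\qquad\partial_if=\tfrac12\big(f|_{y_i=1}-f|_{y_i=-1}\big).$$
Given the other labels, $Y_i$ has mean $\tanh H_i$ and variance $v_i$.

The next lemma uses the method of squaring the generator, as in [Boudou et al. 2006]. We claim no novelty for this lemma on its own.

**LEMMA 2.** *Suppose $\|J\|_r\le\eta\le1/8$ and $g=1-\lambda_{\max}(J)-7\eta^2>0$. Then for every $h$ and every $f$,*
$$\operatorname{Var}f\le g^{-1}\sum_iE(\partial_if)^2.$$

PROOF. Let $E_i$ be conditional expectation given all labels but $Y_i$. Put
$$f_i=f-E_if=(Y_i-\tanh H_i)\,\partial_if,\qquad G_i=E_i[Y_if_i].$$
Then $EG_i^2\le Ef_i^2\le E(\partial_if)^2$. We claim that for $i\ne j$,
$$E[f_if_j]\ge-J_{ij}E[G_iG_j]-\tfrac72J_{ij}^2\,(Ef_i^2+Ef_j^2).\tag{6}$$

It suffices to prove (6) conditionally on all labels other than $Y_i$ and $Y_j$. Let $\|\cdot\|_2$ denote the conditional $L^2$ norm. Write $f=c+pY_i+qY_j+w$, with $w$ orthogonal to $1$, $Y_i$ and $Y_j$. Then $E_iw=E_jw=0$, and
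$$f_i=p(Y_i-\tanh H_i)+w,\qquad\|f_i\|_2^2=p^2Ev_i+\|w\|_2^2,\qquad G_i=pv_i+E_i[Y_iw].$$
The same formulas hold for $j$ with $q$ in place of $p$. Since $\tanh H_i$ is affine in $Y_j$ with slope $\kappa=\partial_j\tanh H_i$,
$$E[f_if_j]=\|w\|_2^2-pq\,\kappa\,Ev_j .$$
Moreover $G_iG_j-pq\,v_iv_j=E_i[Y_iw]\,G_j+pv_i\,E_j[Y_jw]$, so
$$\big|E[G_iG_j]-pq\,E[v_iv_j]\big|\le\|w\|_2\,(\|f_i\|_2+\|f_j\|_2).$$

The function $\log\operatorname{sech}^2$ is 2-Lipschitz, and $H_i$ ranges over an interval of length $2|J_{ij}|$. The mean value theorem therefore gives
$$|\kappa-J_{ij}v_i|\le|J_{ij}|(e^{4|J_{ij}|}-1)Ev_i\le6J_{ij}^2Ev_i.$$
Also $|pq|\,Ev_i\,Ev_j\le\|f_i\|_2\|f_j\|_2$. Combining these estimates,
$$E[f_if_j]+J_{ij}E[G_iG_j]\ge\|w\|_2^2-|J_{ij}|\,\|w\|_2(\|f_i\|_2+\|f_j\|_2)-6J_{ij}^2\|f_i\|_2\|f_j\|_2 .$$
The first two terms on the right sum to at least $-\frac12J_{ij}^2(\|f_i\|_2^2+\|f_j\|_2^2)$. This proves (6).

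Now let $\mathcal Lf=\sum_if_i$. This operator is self-adjoint, satisfies $E[f\mathcal Lf]=\sum_iEf_i^2$, and has only the constants in its kernel. Sum (6) over ordered pairs, and use $G^TJG\le\lambda_{\max}(J)|G|^2$ with $\lambda_{\max}(J)\ge0$. We obtain
$$E(\mathcal Lf)^2\ge g\,E[f\mathcal Lf].$$
Every nonzero eigenvalue of $\mathcal L$ is therefore at least $g$, which proves the lemma. □

**LEMMA 3.** *For each $L\ge1$ there are $\eta_0>0$ and $K<\infty$ with the following property. Suppose $\|J\|\le L$, $\lambda_{\max}(J)\le1-1/L$ and $\|J\|_r\le\eta\le\eta_0$. Then for every $h$ and $\theta$,*
$$\log Ee^{\theta^T(Y-EY)}\le\tfrac12(1+K\eta)\,\theta^T(I-J)^{-1}\theta.\tag{7}$$
*If also $V_i\ge1/L$ for all $i$, then $B=V^{1/2}JV^{1/2}$ satisfies*
$$(I-B)\Sigma=I+\mathcal E,\qquad\|\mathcal E\|\le K\eta,\qquad\|\mathcal E\|_r\le K\eta^2.\tag{8}$$

PROOF. Here $K$ depends only on $L$ and may change between lines. For small $\eta_0$, Lemma 2 holds with $g\ge1/(2L)$. In particular $\|C\|\le2L$.

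Put $\xi_i=H_i-EH_i$, so that $E\xi_i^2\le2L\eta^2$. Since $|\partial_j(\xi_i^2)|\le2|J_{ij}|(|\xi_i|+\eta)$, Lemma 2 applied to $\xi_i^2$ gives $E\xi_i^4\le K\eta^4$.

Let $\bar v_i=\operatorname{sech}^2(EH_i)$, and expand
$$\tanh H_i=\tanh(EH_i)+\bar v_i\xi_i+q_i(\xi_i),\qquad q_i(0)=q_i'(0)=0,\quad|q_i''|\le1.$$
Conditioning on all labels but $Y_i$ gives $C_{ik}=\operatorname{Cov}(\tanh H_i,Y_k)+\mathbf 1_{i=k}Ev_i$. Therefore
$$C=\operatorname{diag}(Ev_i)+\operatorname{diag}(\bar v_i)\,JC+Q,\qquad Q_{ik}=\operatorname{Cov}(q_i(\xi_i),Y_k).$$

For a unit vector $u$, put $F=\sum_iu_iq_i(\xi_i)$. By Cauchy–Schwarz, $|Q^Tu|^2\le\|C\|\operatorname{Var}F$. Taking $u$ to be a coordinate vector and using the fourth moment bound gives $\|Q\|_r\le K\eta^2$.

For general $u$, Taylor's theorem gives
$$\partial_jF=\sum_iJ_{ij}u_iq_i'(\xi_i)+e_j,\qquad|e_j|\le\sum_iJ_{ij}^2|u_i|.$$
The symmetric matrix $(J_{ij}^2)$ has row sums, and hence norm, at most $\eta^2$. So
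$$\sum_jE(\partial_jF)^2\le2L^2\sum_iu_i^2E\xi_i^2+2\eta^4\le K\eta^2 .$$
Lemma 2 now gives $\|Q\|\le K\eta$.

We have $V_i-Ev_i=\operatorname{Var}(\tanh H_i)\le K\eta^2$. Taylor's theorem and $E\xi_i=0$ give $|Ev_i-\bar v_i|\le K\eta^2$. Thus
$$(I-VJ)C=V+\mathcal E_0,\qquad\|\mathcal E_0\|\le K\eta,\qquad\|\mathcal E_0\|_r\le K\eta^2.$$
Multiplying on both sides by $V^{-1/2}$ proves (8).

For (7) no lower bound on $V$ is needed. Since $V\preceq I$, the matrix $A=(V^{-1}-J)^{-1}$ satisfies $0\prec A\preceq(I-J)^{-1}\preceq LI$. Also $(I-VJ)^{-1}=I+AJ$ has norm at most $1+L^2$. It follows that $\|C-A\|\le K\eta$. As $(I-J)^{-1}\succeq I/(1+L)$, we get
$$C\preceq(1+K\eta)(I-J)^{-1}\quad\text{for every }h.$$
The Hessian of the left side of (7) is the covariance matrix with field $h+\theta$. Integrating twice proves (7). □

### A.2 Proof of Theorem 1

Fix means $m_i$ with $1-m_i^2=V_i\ge b$ and a matrix $\Sigma$ satisfying (3). Since $\lambda_{\max}(\Sigma)\ge1$, we have $b\ge\epsilon$.

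For $\tau\in[0,1]$, the matrix $\Sigma_\tau=I+\tau(\Sigma-I)$ also satisfies (3). Put
$$\hat J_\tau=V^{-1/2}(I-\Sigma_\tau^{-1})V^{-1/2}.$$
We have $I-\Sigma_\tau^{-1}\preceq(b-\epsilon)I$ and $I-\Sigma_\tau^{-1}=(\Sigma_\tau-I)\Sigma_\tau^{-1}$. Together with (3), these give
$$\lambda_{\max}(\hat J_\tau)\le1-\epsilon,\qquad\|\hat J_\tau\|\le\epsilon^{-2},\qquad\|\hat J_\tau\|_r\le\delta\epsilon^{-2}.$$

Let $\mathcal T$ be the set of $\tau$ for which some network on the complete graph has means $m$ and correlation matrix $\Sigma_\tau$. By Lemma 1, $\mathcal T$ is a relatively open interval containing 0, and the parameters $(J_\tau,h_\tau)$ are continuous on it.

Set $\eta=2\delta\epsilon^{-2}$ and consider the inequalities
$$\|J_\tau-\hat J_\tau\|\le\epsilon/2,\qquad\|J_\tau\|_r\le\eta.\tag{9}$$
They hold at $\tau=0$, where both matrices vanish. Whenever they hold, Lemma 3 applies with $L=2\epsilon^{-2}$, provided $\delta_0$ is small. By (8),
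$$J_\tau-\hat J_\tau=-V^{-1/2}\,\mathcal E\,\Sigma_\tau^{-1}V^{-1/2}.$$
Hence, with $K$ depending only on $\epsilon$,
$$\|J_\tau-\hat J_\tau\|\le K\eta,\qquad\|J_\tau\|_r\le\eta/2+K\eta^2.\tag{10}$$
For small $\delta_0$ these make both inequalities in (9) strict. So (9) and (10) hold throughout $\mathcal T$.

In particular $J_\tau$ is bounded. So is $h_\tau$, because $m_i=E\tanh H_i$ implies $|h_i-\operatorname{artanh}m_i|\le\sum_j|J_{ij}|$. A limit point of the parameters shows that $\sup\mathcal T\in\mathcal T$. Therefore $\mathcal T=[0,1]$.

Let $\nu$ be the network at $\tau=1$. It has the same means as $\pi$, so
$$KL(\nu\|\pi)\le KL(\nu\|\pi)+KL(\pi\|\nu)=\tfrac12\sum_{i\ne j}(J_1)_{ij}C_{ij}\le\tfrac12N\eta\delta=N\delta^2\epsilon^{-2}.$$
This proves the converse statement.

Any given network with these moments can be regarded as a network on the complete graph. It equals $\nu$ by Lemma 1. Then (10) gives $\|J-\hat J\|\le K\delta$. Since $I-\hat J\succeq\epsilon I$, we have $(I-J)^{-1}\preceq(1+K\delta)(I-\hat J)^{-1}$ after enlarging $K$. Now (7) gives (4). □

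### A.3 Proof of Theorem 2(i)

We may assume $\alpha/b<1-\epsilon$, since otherwise there is nothing to prove. In the general case this forces $D<1/2$. In both cases $\alpha\le2D$.

Keep the means fixed and multiply every link covariance by $\tau\in[0,1]$. By Lemma 1 this defines a continuous path of networks on $G$ from $\pi$ to $P$. Along the path put
$$B=V^{1/2}JV^{1/2},\qquad x=\sqrt\Delta\,\|B\|_r,\qquad\eta=\|J\|_r.$$
Each row of $B$ has at most $\Delta$ nonzero entries. So its absolute row sums, and hence $\|B\|$, are at most $x$.

We apply the continuity method to
$$x\le(1+\epsilon/2)\alpha,\tag{11}$$
which holds at $\tau=0$. Under (11) we have $x<1$ and
$$\|J\|\le\frac xb\le\frac\alpha b+\frac\epsilon2\le1-\frac\epsilon2,\qquad\eta\le\frac{\|B\|_r}b\le\frac{3\sqrt d}\epsilon.\tag{12}$$
For small $d_0$, Lemma 3 applies with $L=2/\epsilon$.

Let $B_i$ be a longest row of $B$, which we may assume is nonzero. Multiply (8) on the right by $B$ and take the $(i,i)$ entry. Since $B_{ii}=0$,
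$$B_i^T\Sigma B_i=\sum_{j\sim i}\rho_{ij}B_{ij}-(\mathcal EB)_{ii}\le d\sqrt\Delta\,|B_i|+K\eta^2|B_i|.$$
Only link correlations appear on the right. By (8), $\|\Sigma-(I-B)^{-1}\|\le K\eta$. Using also $\eta\le|B_i|/b$, we get
$$B_i^T(I-B)^{-1}B_i\le d\sqrt\Delta\,|B_i|+K\eta|B_i|^2.\tag{13}$$

If $G$ is triangle-free, then $B_i^TBB_i=(B^3)_{ii}=0$. Since $(I-B)^{-1}\succeq I+B$, the left side of (13) is at least $|B_i|^2$. Hence $x\le D/(1-K\eta)$.

For any graph, $(I-B)^{-1}\succeq I/(1+x)$. Then (13) gives $x/(1+x)-K\eta x\le D$. As $x<1$, this implies $x\le D/(1-D-2K\eta)$.

In both cases (11) holds strictly once $d_0$ is small. So (11) and (12) hold at $\tau=1$.

Take $d_0$ small enough that $7\eta^2\le\epsilon/2$. Lemma 2 then gives $\|C\|\le(1-\alpha/b-\epsilon)^{-1}$ for the true $J$ and every field $h$. Integrating twice as in Lemma 3, and using (1), yields $\gamma\ge N(1-\alpha/b-\epsilon)$. □

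### A.4 Proof of Theorem 3

The quantity $\omega$ is unchanged by rescaling rows or columns, and it is subadditive under entrywise products and quotients. For the matrix product of positive tables, the contraction theorem of [Birkhoff 1957] states that
$$\omega(AB)\le\tanh(\omega(A))\,\omega(B).\tag{14}$$

Put $\phi_{ij}\equiv1$ for unlinked pairs, $T_{ij}=\omega(\phi_{ij})$ and $T_{ii}=0$. We claim that for all vertex potentials and all $i\ne k$,
$$\omega(P_{ik}/\phi_{ik})\le\sum_{l\ge2}(T^l)_{ik}.\tag{15}$$
Note that (15) implies $\omega(P_{ik})\le\sum_{l\ge1}(T^l)_{ik}$.

We prove (15) by induction on $N$, using the telescoping device of [Weitz 2006]. For $N=2$ the left side is zero. In general, fix two values $x,x'$ of $Y_i$, and list the neighbors of $i$ other than $k$ as $j_1,\dots,j_m$.

Delete $i$. Multiply the vertex potential of each $j\in\{j_1,\dots,j_r\}$ by $\phi_{ij}(x,\cdot)$, and that of each later $j$ in the list by $\phi_{ij}(x',\cdot)$. Let $Z_r(y)$ be the resulting partition function restricted to $Y_k=y$. As functions of $y$,
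$$\frac{P_{ik}(x,y)/\phi_{ik}(x,y)}{P_{ik}(x',y)/\phi_{ik}(x',y)}\ \propto\ \prod_{r=1}^m\frac{Z_r(y)}{Z_{r-1}(y)}.$$

Let $P^{(r)}$ be the same network on $N-1$ vertices, but with neither factor applied at $j=j_r$. The $r$th ratio equals $A(x,y)/A(x',y)$, where $A$ is the matrix product $\phi_{ij}P^{(r)}_{jk}$. By (14) and the induction hypothesis,
$$\omega(A)\le T_{ij}\sum_{l\ge1}(T^l)_{jk}.$$
Summing over $r$ and maximizing over $x,x'$ proves (15).

Let $z$ be the largest row sum of $T$. By (15), $T_{ik}\le\omega(P_{ik})+\sum_{l\ge2}(T^l)_{ik}$ on each link. Hence, whenever $z<1$,
$$z-\frac{z^2}{1-z}\le\Omega.\tag{16}$$

Now follow the path of networks on $G$ with link marginals $\tau P_{ij}+(1-\tau)P_i\otimes P_j$. It exists and is continuous by Lemma 1. For $\tau<1$, each such table is the product of the positive matrix $\tau I+(1-\tau)P_i\mathbf 1^T$ with $P_{ij}$. By (14) its value of $\omega$ is at most $\omega(P_{ij})$. So (16) applies along the whole path.

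Because $\Omega<3-2\sqrt2$, equality in (16) has two distinct roots in $[0,1/2]$. The smaller root is $a$, and (16) fails between them. Since $z$ starts at 0 and varies continuously, the true network has $z\le a$.

Changing $y_j$ multiplies the conditional law of $Y_i$ by a function whose logarithm has oscillation at most $4T_{ij}$. This moves the law by at most $\tanh T_{ij}\le T_{ij}$ in total variation. Dobrushin's comparison theorem [Georgii 2011, Theorem 8.20] therefore applies. It states that if a second law has single-site conditionals within $e_l$ of these in total variation at each site $l$, then the two expectations of $F$ differ by at most $c^T(I-T)^{-1}e$.

Apply this to the laws of $(Y_{i+1},\dots,Y_N)$ given two histories that differ only in $y_i$, with $e_l=T_{li}$. Adding the direct effect $c_i$, the $i$th increment of the Doob martingale of $F$ has conditional range at most $((I-T)^{-1}c)_i$. Since $T$ is symmetric,
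$$|(I-T)^{-1}c|\le|c|/(1-a).$$
The Azuma–Hoeffding inequality for conditional ranges [McDiarmid 1989] completes the proof. □
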